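\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=27mm]{geometry}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\spo}{\mathrm{sp}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\arc}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\newcommand{\tarc}{\mathrm{arc}}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}

\begin{document}

\noindent{\Large\bf Counting the Independence Models of Loopless Mixed Graphs with No Ancestral or No Acyclic Representation}\\[6mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}: We consider all loopless mixed graphs on $n$ labelled nodes, with cycles allowed, under the walk-based separation criterion that extends those of ancestral graphs and of LWF chain graphs. We find, with exponentially small relative error, the number of Markov equivalence classes that contain no ancestral graph and the number that contain no acyclic graph. Each is a proportion $\Theta(n^22^{-\rho n})$ of all classes, where $\rho=0.2355\ldots$ is explicit, and the second number is asymptotically one fifth of the first. In almost every class with no acyclic member, all graphs contain the same directed cycle of length two and have no other feedback. Almost every other class with no ancestral member contains a graph with exactly one undirected edge. In contrast, only a proportion $2^{-(0.1024\ldots+o(1))n^2}$ of the classes contain a regression chain graph.

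\section{Introduction}

\paragraph{Introduction and motivation.}
Sadeghi (2011) posed the problem of \emph{representational Markov equivalence}: when does a graph of one type induce the same independence model as some graph of another type? He placed the problem within the class of loopless mixed graphs (LMGs), and treated it for maximal ancestral graphs (MAGs) and their subclasses, such as regression chain graphs (RCGs) and directed acyclic graphs (DAGs).

Two features of general LMGs can lead outside the models of MAGs. One is an arrowhead that meets an undirected edge, as in LWF chain graphs. The other is feedback. Small examples of both are well known. In this paper we determine how many new models each feature produces and what these models look like.

\paragraph{Questions and answers.}
Logarithms are to base $2$. Put
\[
\lambda=\log\tfrac32,\quad \alpha=\frac{\lambda}{1+4\lambda}=0.17514\ldots,\quad \gamma=\alpha\lambda=0.10245\ldots,\quad c=\tfrac12+\gamma,
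\]
and $\rho=(1-2\alpha)\log\frac97=0.23556\ldots$. Let $s(x,y,z)=2^{\binom y2+xz}\,3^{y(x+z)}$ and
\[
S_n=\sum_{x+y+z=n}\frac{n!}{x!\,y!\,z!}\,s(x,y,z),\qquad
T_n=\sum_{x+y+z=n}\frac{n!}{x!\,y!\,z!}\,s(x,y,z)\binom x2\Big(\frac79\Big)^{y}.
\]
We show that LMGs on $n$ nodes induce asymptotically $S_n$ models, and that $T_n/S_n=\Theta(n^22^{-\rho n})$. Our main results answer three questions.
\begin{description}
\item[1) How many models have no MAG?] Asymptotically $\frac52T_n$.
\item[2) How many models need feedback?] Asymptotically $\frac12T_n$. The number is asymptotically the same if only directed graphs with hidden variables are considered.
\item[3) What prevents the representation?] Almost always a single pair of nodes in a graph with three layers. The pair is joined by an undirected edge in the first layer, by an undirected edge in the last layer, or by a two-cycle in the first layer. These cases occur in the limiting ratio $2:2:1$.
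\end{description}
We use the separation criterion of Lauritzen and Sadeghi (2018). It agrees with $m$-separation when no arrowhead meets an undirected edge. Thus the $m$-separation models of all proper subclasses in the hierarchy of Sadeghi (2011) are included, since they are models of MAGs (Sadeghi, 2013). We do not treat path-based $m$-separation for graphs with ribbons. Each model is counted once, so the typical graphs are dense, and we make no claim about sparse ones.

\paragraph{Some earlier results.}
Spirtes (1995) studied $d$-separation in directed graphs with cycles. Richardson (1997) characterised their Markov equivalence when there are no hidden variables. Claassen and Mooij (2023) simplified this characterisation and left the case of hidden variables open. Meek and Sadeghi (2026) characterised the mixed graphs that are equivalent to acyclic graphs, and showed that their models are those of the anterial graphs of Sadeghi (2016). These papers do not count models.

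For DAGs, Gillispie and Perlman (2001) enumerated the equivalence classes on up to ten nodes, and Schmid and Sly (2022) proved that the ratio of classes to graphs has a positive limit. Jahn, Eberhardt and Schulman (2025) showed that a random directed cyclic graph, or a random acyclic directed mixed graph, has an equivalence class of at least exponential expected size. Hence in our setting one cannot count models by counting all graphs.

Our three layers are reminiscent of those of a typical partial order (Kleitman and Rothschild, 1975). We pass from the regularity lemma to an approximate structure, and then to an exact one, following the method of Erd\H os, Frankl and R\"odl (1986) and Balogh, Bollob\'as and Simonovits (2009). Two further difficulties arise here. A large strongly connected set supports far more graphs than models. Moreover, the models of interest are exponentially rare, so the costs of competing deviations from the typical structure have to be compared.

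\paragraph{Structure of the paper.}
Section 2 gives the definitions and the basic facts on separation. Section 3 transforms every LMG into a Markov equivalent normal graph. Section 4 introduces the layered graphs and settles their Markov equivalences, which gives the lower bounds. Sections 5 and 6 give the upper bounds. The main theorems are in Section 7, and Section 8 is a summary.

\section{Loopless mixed graphs and their independence interpretation}

\paragraph{Basic definitions.}
In an LMG on $V=\{1,\dots,n\}$, two distinct nodes may be joined by any subset of the \emph{line} $i-j$, the \emph{arrows} $i\to j$ and $j\to i$, and the \emph{arc} $i\arc j$. The endpoints of an arc are \emph{spouses}. We write $G_A$ for the subgraph induced by $A$. The sets $\pa(D)$ and $\spo(D)$ of parents and spouses of nodes of $D$ may meet $D$. Their union $\hd(D)$ is the set of nodes from which an edge points into $D$.

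We write $i\preceq j$ if $i=j$ or there is a path of lines and arrows from $i$ to $j$ with all arrows pointing towards $j$. In this case $i$ and $j$ are \emph{comparable}. We write $i\prec j$ if also $j\not\preceq i$. Let $\ant(A)=\{i:i\preceq j\text{ for some }j\in A\}$, and call $A$ \emph{closed} if $A=\ant(A)$. We use three partitions of the nodes:
\begin{itemize}
\item \emph{blocks} are the classes of the relation $i\preceq j\preceq i$;
\item \emph{cells} are the connected components formed by lines;
\item \emph{districts} are the connected components formed by lines and arcs.
\end{itemize}
Blocks of size one and two are \emph{singletons} and \emph{doubletons}, and blocks of size at least two are \emph{non-trivial}.

A graph is \emph{acyclic} if no arrow joins two nodes of one block. It is \emph{ancestral} if, in addition, no arc joins comparable nodes and no arrowhead meets a line. Every ancestral graph is Markov equivalent to a MAG (Richardson and Spirtes, 2002).

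\paragraph{The separation criterion.}
A \emph{section} of a walk is a maximal subwalk of lines, possibly a single node. It is a \emph{collider section} if the walk has an arrowhead pointing to it on both sides. A walk is \emph{connecting} given $C$ if all its collider sections meet $C$ and all its other sections avoid $C$. For disjoint sets $I$, $J$, $C$, we say that $C$ \emph{separates} $I$ and $J$ if no walk between them is connecting given $C$. The \emph{model} of a graph is the set of its separations. Graphs with the same model are \emph{Markov equivalent}.

For closed $A$, the \emph{augmented graph} $G^A$ is the undirected graph on $A$ in which two nodes are joined if they are adjacent in $G$, or if both lie in $\hd(D)$ for a district $D$ of $G_A$. Its edge set increases with $A$. The next lemma is the moralisation argument of Lauritzen et al.\ (1990), in the generality that we need.

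\begin{lemma}\label{aug}
Let $A=\ant(I\cup J\cup C)$. Then $C$ separates $I$ and $J$ if and only if every path between $I$ and $J$ in $G^A$ meets $C$.
\end{lemma}
\begin{proof}
From any section of a connecting walk one can follow arrows of the walk to a collider section or an end section. Hence the walk lies in $A$. A run of consecutive collider sections lies in one district $D$ of $G_A$, and the nodes on either side of the run are in $\hd(D)$. Deleting these runs gives a walk in $G^A$ that avoids $C$.

Conversely, a path in $G^A$ that avoids $C$ expands to a walk in $G_A$ whose non-collider sections avoid $C$. Among such walks between $I$ and $J$, take one with the fewest collider sections that miss $C$. Suppose that $v$ lies on such a section. Let $\pi$ be a shortest path witnessing $v\preceq t$ for some $t\in I\cup J\cup C$. If $t\in C$, insert $\pi$ and its reverse at $v$. Otherwise replace the appropriate side of the walk by $\pi$. In both cases the non-collider sections still avoid $C$, and fewer collider sections miss $C$, a contradiction.
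\end{proof}

Two nodes are \emph{inseparable} if no set separates them.

\begin{lemma}\label{facts}
Let $i$, $j$, $k$ be distinct nodes of an LMG.
\begin{enumerate}
\item[(a)] Some superset of $C\subseteq V\setminus\{i,j\}$ separates $i$ and $j$ if and only if they are non-adjacent in $G^A$ for $A=\ant(\{i,j\}\cup C)$. In that case $A\setminus\{i,j\}$ separates them.
\item[(b)] Let $i$ and $j$ be separable, and let $k$ be inseparable from both. Then $k\in\ant(\{i,j\})$ if and only if $k$ lies in every set separating $i$ and $j$.
\item[(c)] Suppose that $k$ is inseparable from $i$, that $k\not\preceq i$, and that $k$ has no child in its own block. Then $i\in\hd(D)$, where $D$ is the district of $k$ in $G_{\ant(\{i,k\})}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{aug} and the monotonicity of $G^A$. For (b), if $k\in\ant(\{i,j\})$ then $k$ is adjacent to $i$ and $j$ in every $G^A$ that contains them. Otherwise the set in (a), with $C=\varnothing$, omits $k$. For (c), any edge between $i$ and $k$ points into $k$. If there is none, then $i,k\in\hd(D')$ for a district $D'$ of $G_{\ant(\{i,k\})}$. Since $k$ has no child in $\ant(\{i,k\})$, it has a spouse in $D'$, so $D'=D$.
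\end{proof}

\section{Generating a Markov equivalent normal graph}

\paragraph{Definition of normal graphs.}
We call an LMG \emph{normal} if
\begin{description}
\item[(N0)] no arrow joins two nodes of one cell;
\item[(N1)] no arc joins comparable nodes;
\item[(N2)] whenever $i\arc j\arc k\arc l$ with $j\preceq l$ and $k\preceq i$, also $i\arc l$.
\end{description}
The following algorithm extends to graphs with cycles the idea behind the constructions of ancestral and anterial graphs in Richardson and Spirtes (2002) and Sadeghi (2016).

\begin{alg}\label{alg}
(Generating a Markov equivalent normal graph)\\
Apply steps 1--3 to each block $B$ in turn, in an order extending $\prec$. Then apply step 4.
\begin{enumerate}
\item Let $A_0=\ant(B)$. For $j\in B$ find the district $E_j$ of $j$ in $G_{A_0}$ and the set $\hd(E_j)\subseteq V$. Call $j$ active if $j\in\hd(E_j)$.
\item For every active $j$ and every $k\in\hd(E_j)\setminus\{j\}$, add $k-j$ if $k$ is in the cell of $j$. Otherwise add $k\to j$ if $k\preceq j$, and $k\arc j$ if not.
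\item Delete all arcs between $B$ and $A_0$. Replace every arrow within a cell of $B$ by a line.
\item Add the arcs required by (N2) until none is missing.
\end{enumerate}
\end{alg}

\begin{lemma}\label{normal}
Algorithm \ref{alg} turns every LMG into a Markov equivalent normal graph.
\end{lemma}
\begin{proof}
The cells and the relation $\preceq$ never change. If step 2 adds an arc between comparable nodes then $j\prec k$, and the arc is deleted when the block of $k$ is treated. In step 4 the nodes $i$ and $l$ are incomparable, since $i\preceq l$ would give $k\preceq l$, and $l\preceq i$ would give $j\preceq i$. Hence the output is normal.

By Lemma \ref{aug} it is enough to show that no $G^A$ changes. Each edge added in step 2 or step 4, if it lies in $A$, joins two nodes of one set $\hd(D)$ and changes neither the districts of $G_A$ nor the sets $\hd(D)\cap A$. So no edge of $G^A$ is gained. Let $G'$ be obtained from $G$ by steps 1--3 for a block $B\subseteq A$. Nodes adjacent in $G$ remain adjacent. Let $D$ be a district of $G_A$ and let $K=\hd(D)\cap A$. We show that $K$ remains a clique.

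Every edge removed in step 3 lies in a district of $G_{A_0}$ that contains an active node. So we may assume that $D$ contains an active node $j$. Suppose first that $D\subseteq A_0$. The nodes of $K$ outside the cell of $j$ are parents of $j$ in $G'$. Those inside the cell are active, and so are adjacent in $G'$ to all other nodes of $K$. Thus $K$ is a clique.

Now suppose that $D\not\subseteq A_0$. Every district $E\subseteq D$ of $G_{A_0}$ then has a spouse in $D\setminus A_0$. In $G'$, every active node of $E$ is a spouse of all these spouses. Therefore $D\setminus A_0$, the active nodes of $D$, and the districts $E\subseteq D$ without active nodes all lie in one district $D'$ of $G'_A$. Let $k\in K$. If its edge points into $D\setminus A_0$ or into an $E$ without active nodes, the edge is retained. Otherwise it points into $E_j$ for some active $j$. Then either $k$ receives an edge pointing into $j$, or $k$ is itself active and has a spouse in $D\setminus A_0$. In all cases $k\in\hd(D')$ in $G'$.
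\end{proof}

In a normal graph, two nodes in different blocks are in exactly one of the \emph{states} $0$ (no edge), $\to$, $\leftarrow$, $\arc$. All edges between two given blocks are of the same kind and direction. A doubleton carries either a line alone or a two-cycle alone. If all blocks are singletons, the graph is ancestral.

\section{Layered graphs and their Markov equivalences}

\paragraph{Definition of layered graphs.}
A \emph{layering} is an ordered partition $\Pi=(X,Y,Z)$ of $V$. It \emph{permits} the following states, with arrows pointing from the earlier layer to the later one.
\[
\begin{array}{c|cccccc}
\text{layers}&XX&XY&XZ&YY&YZ&ZZ\\\hline
\text{states}&0&0,\to,\arc&0,\to&0,\arc&0,\to,\arc&\arc
\end{array}
\]
A graph is \emph{layered} if every pair is in a permitted state. If the layers have sizes $x,y,z$, there are $s(\Pi)=s(x,y,z)$ layered graphs.

Take a layered graph and two nodes $u,v$, both in $X$ or both in $Z$, such that no node of $Y$ is joined to one of them by an arrow and to the other by an arc. Adding the line $u-v$ gives an \emph{$X$-line} or a \emph{$Z$-line graph}. Adding $u\to v$ and $v\to u$ gives an \emph{$X$-cycle} or a \emph{$Z$-cycle graph}. For given $\Pi$ and $\{u,v\}$, each kind has $s(\Pi)(7/9)^y$ members. We call these four kinds, together with the layered graphs, \emph{standard}. They satisfy (N1).

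\paragraph{Counting standard graphs.}
Counted together with their layerings, there are $S_n$ layered graphs, and $T_n$ graphs of each other kind by the symmetry of $s$ in $x$ and $z$. With $x=\alpha n+p$ and $z=\alpha n+q$, the identity $\lambda(1-4\alpha)=\alpha$ gives
\begin{equation}\label{quad}
\log s(x,y,z)=cn^2-\lambda(p+q)^2-\tfrac12(p^2+q^2)-\tfrac12y .
\end{equation}
The multinomial coefficient exceeds its value at the integer point nearest to $p=q=0$ by a factor of at most $2^{O(1+|p|+|q|)}$. Hence $S_n$ and $T_n$ are within constant factors of their terms at that point, and
\begin{equation}\label{ratio}
S_n=2^{cn^2+O(n)},\qquad T_n=\Theta(n^22^{-\rho n})\,S_n .
\end{equation}

We call a standard graph \emph{typical} if
\begin{itemize}
\item each layer has at least $n/10$ nodes;
\item every node of $Y$ has a parent in $X$ and a child in $Z$;
\item for every set $T$ of at most four nodes, every pattern of edges that the definition allows between $T$ and a node of $Y\setminus T$ occurs at some such node.
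\end{itemize}
Given the layering, the kind and $\{u,v\}$, the nodes of $Y\setminus T$ realise a pattern independently, with probability bounded below. By \eqref{quad} and a union bound, all but a proportion $2^{-\Omega(n)}$ of each kind are typical.

\paragraph{Markov equivalence for typical graphs.}
The \emph{twin} of an $X$-cycle graph is obtained by exchanging the sets of spouses of $u$ and $v$. If a district $D$ of $G_A$ contains $u$ or $v$ together with one of its spouses, then $\hd(D)$ contains both $u$ and $v$. It follows that twins have the same augmented graphs and are Markov equivalent. This is an instance of the reversal of cycles, which goes back to Richardson; see Jahn et al.\ (2025). The test for feedback in the next proof is the imperfect non-conductor of Richardson (1997).

\begin{prop}\label{ident}
Let $G$ be a typical standard graph that is not a $Z$-cycle graph, and let $G'$ be any LMG Markov equivalent to $G$.
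\begin{enumerate}
\item[(a)] The relation $\preceq$ is the same in $G$ and $G'$.
\item[(b)] If $G$ is an $X$-line or a $Z$-line graph then $G'$ is not ancestral. If $G$ is an $X$-cycle graph then $G'$ contains $u\to v$ and $v\to u$.
\item[(c)] If $G'$ is also a typical standard graph and not a $Z$-cycle graph, then it has the same layering as $G$ and is either $G$ or the twin of $G$.
\end{enumerate}
\end{prop}
\begin{proof}
We first show that non-adjacent nodes $i,j$ of $G$, not both in $X$, are separable, unless one lies on the two-cycle and the other is a spouse of its partner. Let $A=\ant(\{i,j\})$. We use Lemma \ref{facts}(a) and (N1).
\begin{itemize}
\item If $j\in Z$ then $i\notin Z$, and $j$ has no child or spouse in $A$. So $j$ lies in no set $\hd(D)$.
\item If $j\in X$ and $i\in Y$, the same holds, except that $j$ may have its partner $j'$ as a child. Then $\{j'\}$ is a district of $G_A$ and $i\notin\hd(\{j'\})$.
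\item If $i,j\in Y$, neither has a child in $A$, and no block of $A\cap X$ has arcs to both. So they are in different districts and in no common set $\hd(D)$.
\end{itemize}

(a) Let $k$ and $j$ be inseparable and not the two nodes of the two-cycle. By typicality, $k$ has spouses $y,y'\in Y$ such that $y$ is separable from $j$ and from $y'$. Lemma \ref{facts}(b) for $y,y',k$ shows that $k\not\preceq y$ in both graphs. The same lemma for $y,j,k$ then shows that $k\preceq j$ holds in both graphs or in neither. In any LMG, $\preceq$ is generated by its restriction to inseparable pairs. This proves (a), apart from the pair on the two-cycle, which is covered by the proof of (b).

(b) Let $G$ have the line $u-v$, and suppose that $G'$ is ancestral. Since $u\preceq v\preceq u$ in $G'$, the node $u$ lies on a line of $G'$, so no edge points into its district. This contradicts Lemma \ref{facts}(c) with $k=u$ and $i$ a spouse of $u$ in $G$.

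Let $G$ be an $X$-cycle graph and let $y,y'\in\spo(\{u,v\})$ be non-adjacent. Every node of $\ant(\{y,y',u\})$ other than $y,y',u,v$ is a parent of $y$ or $y'$, so it is not a spouse of both. By Lemma \ref{facts}(a),
\begin{equation}\label{imp}
\text{a set containing $u$ separates $y$ and $y'$}\iff\text{neither $u$ nor $v$ is a spouse of both.}
\end{equation}
By typicality some such pair satisfies the right-hand side. Both its nodes are inseparable from $u$, and $u\not\preceq y,y'$ in $G'$. If $u$ had no child in its own block of $G'$, Lemma \ref{facts}(c) would make $y$ and $y'$ adjacent in every augmented graph of $G'$ containing $y,y',u$. This contradicts \eqref{imp}. By the proof of (a), the child can only be $v$. By symmetry $v\to u$ is in $G'$ as well.

(c) The layers $X$ and $Z$ consist of the $\prec$-minimal and the $\prec$-maximal nodes. So by (a) and (b) the layering, the doubleton and the kind agree. The first paragraph and (a) then determine all edges, except for the way in which the spouses of a two-cycle are attached to $u$ and $v$. Let $Y_u$ and $Y_v$ be the sets of spouses of $u$ only and of $v$ only. The non-adjacent pairs that satisfy \eqref{imp} form a bipartite graph with sides $Y_u$ and $Y_v$, which is connected by typicality. Hence the model determines $\{Y_u,Y_v\}$.
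\end{proof}

A two-cycle in the last layer behaves differently.

\begin{lemma}\label{zcycle}
The $Z$-cycle graphs induce at most $2^{-\Omega(n)}T_n$ models.
\end{lemma}
\begin{proof}
It is enough to consider typical graphs. Let $B=\{u,v\}$ and let $A\supseteq B$ be closed. Any two nodes outside $B$ have a common spouse in $\pa(B)\cap Y$. Hence $A\setminus B\subseteq D\cap\hd(D)$ for one district $D$ of $G_A$. If $A$ contains a spouse of $B$, then $G^A$ is complete. Otherwise $u$ and $v$ are adjacent in $G^A$ exactly to each other and to the parents of $B$. So the model depends only on $G_{V\setminus B}$, $\pa(B)$ and $\spo(B)$. This leaves three possibilities in place of seven for each node of $Y$.
\end{proof}

\section{The approximate structure of most models}

\paragraph{Tools.}
The number of graphs that differ from a given one in at most $\xi n^2$ pairs is at most $2^{f(\xi)n^2}$, where $f(\xi)\to0$ as $\xi\to0$. We use this without further comment.

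Two disjoint sets are \emph{$\eps$-regular} in a colour if passing to subsets of relative size at least $\eps$ changes the density of that colour between them by at most $\eps$. We use the regularity lemma in the following form; see Koml\'os and Simonovits (1996). Suppose that the pairs of a large $n$-set are coloured with boundedly many colours, and that a partition into boundedly many parts is given. After discarding at most $\eps n$ nodes, the partition can be refined into $m$ classes of equal size so that all but $\eps m^2$ pairs of classes are $\eps$-regular in every colour. Here $m\ge1/\eps$ is bounded independently of $n$. Moreover, let $\eps$ be small in terms of $\zeta$. If colours of density at least $\zeta$ are prescribed on some regular pairs among four classes, then one can choose a node in each class so that these colours occur.

\subsection{Graphs with small blocks}

\paragraph{Templates.}
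A \emph{template} on $\{1,\dots,m\}$ assigns to each pair $i<j$ a \emph{palette}, which is a subset of $\{0,\ i\to j,\ \arc\}$. We require that no choice from the palettes produces
\begin{itemize}
\item an arc whose endpoints are joined by a direction-preserving path of two or three arrows; or
\item four nodes with $i\arc j\arc k\arc l$, $j\to l$, $k\to i$, and state $0$ on $il$.
\end{itemize}
A pair $i<j$ is \emph{full}, written $i\Rightarrow j$, if its palette has three states. It is \emph{thin} if its palette has at most one. The \emph{weight} of the template is the sum of $\log\max(1,|P|)$ over its palettes $P$. It equals $\binom m2+\lambda\cdot\#\text{full}-\#\text{thin}$.

Two properties follow from the definition.
\begin{description}
\item[(T1)] If $i\Rightarrow j$ then there is no $\Rightarrow$-path of length two or three from $i$ to $j$. In particular, full pairs form no triangle.
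\item[(T2)] If $j,k\Rightarrow i,l$ (all four pairs), then neither $jk$ nor $il$ allows an arrow, and it is impossible that $jk$ allows $\arc$ while $il$ allows $0$. In particular, $jk$ or $il$ is thin.
\end{description}
Let $N^-(v)$ and $N^+(v)$ be the sets of $u$ with $u\Rightarrow v$ and with $v\Rightarrow u$, and let $N(v)$ be their union. Put $d(v)=|N(v)|/m$. Let $Q(v)$ consist of $v$ and the nodes that form thin pairs with $v$, and put $\theta(v)=|Q(v)|/m$.

\begin{lemma}\label{mindeg}
Let $\eps>0$ be small, and suppose that $\lambda d(v)-\theta(v)\ge2\gamma-\eps$ for every node $v$ of a template. Then there is a layering for which all but $O(\eps m^2)$ palettes contain only permitted states.
\end{lemma}
\begin{proof}
The hypothesis reads $d(v)\ge2\alpha+(\theta(v)-\eps)/\lambda$. Recall that $4\alpha+\alpha/\lambda=1$. For a full pair $uv$ we have $d(u)+d(v)\le1$, and so $\theta(u)+\theta(v)\le\alpha+2\eps$. Every node is in a full pair, so $\theta\le\alpha+2\eps$ everywhere.

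Let $w$ be the first node with $|N^-(w)|>(\alpha+2\eps)m$; the last node has this property. Choose a maximal set $\{v_1,\dots,v_k\}\subseteq N^-(w)$ with no thin pair. Then $\sum_i\theta(v_i)>\alpha+2\eps$, and so $k\ge2$. For $i\ne j$, (T2) gives $N^+(v_i)\cap N^+(v_j)\subseteq Q(w)$, and (T1) gives $N^+(v_i)\cap N^-(v_j)=\varnothing$. Hence the sets
\[
N(w),\qquad N(v_1),\qquad N^+(v_i)\setminus Q(w)\quad(2\le i\le k)
\]
are disjoint. Suppose that $\theta(w)\le\alpha-4\eps$. By the choice of $w$, the set with index $i\geq 2$ has relative size at least $d(v_i)-\alpha-2\eps-\theta(w)\ge\theta(v_i)/\lambda$. Therefore
\[
1\ \ge\ \Big(2\alpha-\frac\eps\lambda\Big)+\Big(2\alpha-\frac\eps\lambda\Big)+\frac1\lambda\sum_i\theta(v_i)\ >\ 4\alpha+\frac\alpha\lambda=1,
\]
a contradiction. Thus $\theta(w)>\alpha-4\eps$, and $d(w)\ge1-2\alpha-O(\eps)$.

Put $Y=N(w)$. For $v\in Y$, the set $N(v)$ avoids $Y$, and so it contains all but $O(\eps m)$ nodes outside $Y$. Put $X=N^-(v_1)\cap N^-(v_2)$ and $Z=N^+(v_1)\cap N^+(v_2)$. Then $X\cup Z=N(v_1)\cap N(v_2)$ has $(2\alpha-O(\eps))m$ nodes. By (T2) all pairs within $X$ and within $Z$ are thin. So each of these sets has at most $(\alpha+2\eps)m$ nodes, and hence at least $(\alpha-O(\eps))m$.

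Every $v\in Y$ thus forms full pairs with nodes $x\in X$ and $z\in Z$. For any such nodes, (T1) and $x\Rightarrow v_1\Rightarrow z$ force $x\Rightarrow v\Rightarrow z$. Any two nodes of $Y$ have a common predecessor in $X$, so their palette has no arrow. In particular $v_1v_2$ has the palette $\{0,\arc\}$. By (T2), pairs in $X$ allow only $0$, and pairs in $Z$ allow only $\arc$. Pairs $xz$ allow no arc, because of the path through $v_1$. Finally we add the $O(\eps m)$ remaining nodes to $Y$.
\end{proof}

\begin{lemma}\label{stab}
For every $\xi>0$ there is an $\eta>0$ such that, for large $m$, every template of weight at least $(c-\eta)m^2$ has a layering for which all but $\xi m^2$ palettes contain only permitted states.
\end{lemma}
\begin{proof}
For a template on $m$ nodes put $e=\lambda\cdot\#\text{full}-\#\text{thin}-\gamma m^2$. Deleting a node that violates the hypothesis of Lemma \ref{mindeg} increases $e$ by at least $\eps m-2$. Delete such nodes as long as more than $2/\eps$ nodes remain. At the end either $e=O(\eps^{-2})$, or Lemma \ref{mindeg} and \eqref{quad} give $e\le O(\eps m^2)$. Since $\eps$ is arbitrary, $e\le o(m^2)$ uniformly over templates with at most $m$ nodes.

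Now take $\eta=\eps^2$ and run the same process on the given template. Initially $e\ge-\eta m^2$, and $t$ deletions increase $e$ by at least $t(\eps m/2-2)$. So the process stops after $O(\eps m)$ deletions, and Lemma \ref{mindeg} applies to what remains.
\end{proof}

\begin{prop}\label{small}
For every $\xi>0$ there is a $\delta>0$ such that, for large $n$, all but $2^{(c-\delta)n^2}$ of the normal graphs with blocks of size at most $\delta n$ differ from a layered graph in at most $\xi n^2$ pairs.
\end{prop}
\begin{proof}
Take $\eta$ from Lemma \ref{stab} for $\xi/2$. Let $\zeta$ be small in terms of $\xi$ and $\eta$, and let $\eps$ and $\delta$ be small in terms of $\zeta$. Order the nodes so that arrows between blocks point forwards, and cut the order into $\lceil1/\zeta\rceil$ nearly equal intervals. Colour each pair by its state, with a fourth colour for pairs within a block. Apply the regularity lemma to the partition into intervals.

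Give each regular pair of classes in different intervals the palette of states with density at least $\zeta$. Give all other pairs the empty palette. By (N1) and (N2) this is a template. All but $O(\zeta n^2)$ pairs of nodes have a state in the palette of their classes. There are $2^{O(n\log n)}$ choices of order, partition and template. So at most $2^{(c-\eta/2)n^2}$ graphs have a template of weight less than $(c-\eta)m^2$. Lemma \ref{stab} applies to the others.
\end{proof}

We need the following consequence. For every $\xi>0$ there is a $\delta_1>0$ such that, for large $n$ and all $m\le n$,
\begin{equation}\label{smallcount}
\#\{\text{normal graphs on $m$ nodes with blocks of size at most }\delta_1n\}\le2^{cm^2+\xi n^2}.
\end{equation}
This follows from Proposition \ref{small} and \eqref{quad} if $m\ge\sqrt{\delta_1}\,n$, and is trivial otherwise.

\subsection{Graphs with a large block}

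A pair inside a block can carry two independent arrows. So there are about $2^{n^2}$ normal graphs with a large block, and we have to count their models directly. We use the fact that large cliques leave few pairs undetermined, whereas small cliques are cheap to describe.

\begin{lemma}\label{cliques}
Let $\xi>0$, let $n$ be large, and let $1\le k\le N\le n$. There are a family of sequences of $k$ subsets of $\{1,\dots,N\}$ and a family of undirected graphs on this set, each of size at most
\[
2^{\,kN-k^2+k^3/(2N)+\xi n^2},
\]
with the following property. If $K_1,\dots,K_k$ are cliques of a graph $\Gamma$, then $(K_1,\dots,K_k)$ is in the first family or $\Gamma$ is in the second.
\end{lemma}
\begin{proof}
If $k\le\xi n$, take all sequences. Otherwise let $p=\sqrt{N^2+k^2}-k$, so that
\[
kp=\tfrac12(N^2-p^2)\le kN-k^2+k^3/(2N).
\]
Let $\zeta$ be small in terms of $\xi$, and let $\eps$ be small in terms of $\zeta$. Apply the regularity lemma to the incidence graph between the indices and the nodes. For a class $I$ of indices, let $P_I$ be the union of the classes of nodes that form with $I$ a regular pair of density at least $\zeta$.

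If all $|P_I|\le p$, the sequence is described by the partition, the sets $P_I$, at most $kp$ bits, and a list of $O(\zeta n^2)$ further incidences.

Suppose that some $|P_I|>p$, and let $J,J'\subseteq P_I$ be classes, possibly equal. By regularity, all but $\eps|J|$ nodes of $J$ are incident to at least $\eps|I|$ indices of $I$. For each such node, all but $\eps|J'|$ nodes of $J'$ are incident to one of those indices. Hence all but $O(\eps n^2)$ pairs in $P_I$ are edges of $\Gamma$. So $\Gamma$ is described by $P_I$, a list of these exceptions, and at most $(N^2-p^2)/2$ bits.
\end{proof}

\begin{prop}\label{large}
For every $\delta>0$ and large $n$, the normal graphs with a block of size greater than $\delta n$ induce at most $2^{(c-\delta/1000)n^2}$ models.
\end{prop}
\begin{proof}
Choose $\delta_1\le\delta$ so small that \eqref{smallcount} holds with $\xi=\delta/10^4$ and that $\delta_1\le\delta/10^4$. Call a block or a cell \emph{large} if it has more than $\delta_1n$ nodes. Let $gn$ nodes lie in large blocks, so that $g>\delta$. For a large block $B$, let $B^0$ be the union of its large cells and let $B^1=B\setminus B^0$. Whenever $u$ lies in a large cell $\tau$ and is adjacent to $v\in\pa(\tau)$, we add the arrow $v\to u$ if it is missing. This preserves normality and all augmented graphs.

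\emph{Selecting a chain of blocks.} Put $R_0=V$. As long as $R_{i-1}$ contains a large block, select one, $B_i$, for which $k_i=|B_i^1|$ is largest, and put $R_i=\{v:B_i\prec v\}$. Let $W$ be the union of the selected blocks. By (N1) there is no arc within $W$. Define an undirected graph $\Gamma_i$ on $V\setminus R_i$ as follows. Join the endpoints of every edge that is a line of $B_i$ or points into $B_i$, and make $\hd(\tau)$ a clique for every cell $\tau\subseteq B_i$. Call an edge of $G$ \emph{retained} if it is not a line of $W$ and does not point into $W$.

The \emph{code} of $G$ consists of the graphs $\Gamma_i$, the retained edges, and the following $O(n\log n)$ bits of side information: the blocks and the cells; the sets $B_i$ and $R_i$; the parents, children and spouses of each large block; and $\hd(\tau)$ for each large cell $\tau$.

\emph{The code determines the model.} It determines the closed sets. Fix a closed set $A$, and consider only the indices $i$ with $B_i\subseteq A$. The restrictions of these $\Gamma_i$ to $A$ are subgraphs of $G^A$. Together with the retained edges they cover all adjacencies of $G_A$. They also cover the cliques of the districts contained in $W$, since these districts are cells.

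For any other district $D$ put $D^\circ=D\setminus W$. Two spouses of $B_i$ are spouses of a common cell of $B_i$ if and only if they are adjacent in $\Gamma_i$. So the code determines the sets $D^\circ$. Within $A$, the set $\hd(D)$ consists of the nodes with a retained edge pointing into $D^\circ$, together with, for each $i$, the nodes of $D^\circ\cap\spo(B_i)$ and their neighbours in $\Gamma_i$. So the code determines $G^A$.

\emph{Counting codes.} Fix the side information. The subgraph induced by the $m=(1-g)n$ nodes outside large blocks is normal, and is counted by \eqref{smallcount}. We allow one bit for each of the other pairs and bound the excess. A retained edge between a large block and another block is determined by its presence, so it causes no excess.

Consider an unselected large block $B\subseteq R_{i-1}\setminus R_i$. By (N0) and the added arrows, a pair in $B^0$ has at most two possibilities, a pair between $B^0$ and $B^1$ at most three, and a pair in $B^1$ at most four. The excess is at most
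\[
\lambda|B^0||B^1|+\tfrac12|B^1|^2\le\lambda k_i|B|.
\]

We charge $\Gamma_i$ to the pairs in $V\setminus R_i$ that meet $B_i$. Its pairs that meet $B_i^0$ need one bit each. Consider its restriction to the other $N_i$ nodes. The $k_i$ sets $\hd(\{u\})\setminus B_i^0$ with $u\in B_i^1$ are cliques of this restriction. They determine it once the lines in cells that are not large are known, and these lines cost at most $\delta_1n^2$ bits in total. The allowance for the restriction is $k_iN_i-k_i^2/2+O(n)$ bits. By Lemma \ref{cliques} the excess is at most $k_i^3/(2N_i)-k_i^2/2+o(n^2)$. Indices with $k_i=0$ cause no excess.

Let $\ell_i$ be $k_i$ plus the total size of the unselected large blocks in $R_{i-1}\setminus R_i$. Then $\ell_i\le N_i$ and $\sum_i\ell_i\le gn$. With $t=k_i/\ell_i\in[0,1]$, the total excess for the index $i$ is, up to $o(n^2)$, at most
\[
\lambda k_i(\ell_i-k_i)+\frac{k_i^3}{2\ell_i}-\frac{k_i^2}2=\ell_i^2\,t(1-t)\Big(\lambda-\frac t2\Big)\le\frac{\ell_i^2}{10}.
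\]
Here we used $\lambda<0.6$ and $t(1-t)(1.2-t)<0.2$ on $[0,1]$. Up to an error of $2\delta/10^4+o(1)$, the logarithm of the number of codes, divided by $n^2$, is therefore at most
\[
\tfrac12+\gamma(1-g)^2+\tfrac1{10}g^2\le c-\big(\gamma-\tfrac1{10}\big)g\le c-0.002\,\delta.\qedhere
\]
\end{proof}

\section{The exact structure of most models}

\paragraph{Tame graphs.}
Given a normal graph and a layering, a \emph{defect} is a pair of nodes in different blocks whose state is not permitted. Let $\beta>0$ be small, and let $\xi>0$ be small in terms of $\beta$. A normal graph with a layering is \emph{tame} if the following hold.
\begin{enumerate}
\item[(i)] Each block lies within a layer, at most $\xi n$ nodes lie in non-trivial blocks, and there are at most $2\xi n^2$ defects. Moving a block to another layer does not reduce the number of defects.
\item[(ii)] The sizes of $X,Y,Z$ are within $\beta n$ of $\alpha n$, $(1-2\alpha)n$, $\alpha n$.
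\item[(iii)] Let $A_1,A_2,A_3$ be sets of at least $\beta n$ singletons, each within a layer. Any permitted states prescribed for the three pairs are realised by some distinct nodes $v_i\in A_i$.
\end{enumerate}

\begin{lemma}\label{tame}
All but $2^{-\Omega(n^2)}S_n$ models of LMGs are induced by tame graphs.
\end{lemma}
\begin{proof}
Let $\xi_0$ be small in terms of $\xi$. By Lemma \ref{normal} and Propositions \ref{small} and \ref{large}, we need only consider normal graphs $G$ that differ from a layered graph $H$ in at most $\xi_0n^2$ pairs.

Suppose that more than $\xi n$ nodes lie in non-trivial blocks. Choose $\lfloor\xi n/3\rfloor$ disjoint pairs $uv$, each within a block, with $u\notin Y$ unless both nodes are in $Y$. Let $w$ be a node outside these pairs, taken in $Y$, or in $Z$ if $u,v\in Y$. An arrow on $uw$ together with an arc on $vw$ is permitted, but cannot occur in $G$ by (N1). In a uniformly random layered graph these are $\Omega(\xi n^2)$ independent events of probability at least $1/9$, whereas in $H$ at most $\xi_0n^2$ of them occur. By Chernoff's inequality and \eqref{quad}, there are at most $2^{(c-\Omega(\xi))n^2}$ such graphs $G$.

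For every other $G$, move the non-trivial blocks to $Y$, and then move blocks as long as this reduces the number of defects. This gives (i). A graph with (i) differs in at most $3\xi n^2$ pairs from a layered graph with the same layering. So by \eqref{quad}, at most $2^{(c-\Omega(\beta^2))n^2}$ graphs satisfy (i) but not (ii).

If (iii) fails, pass to disjoint subsets of the $A_i$ of size $r=\lfloor\beta n/3\rfloor$. A Latin square gives $r^2$ transversal triples, no two of which share a pair. None has the prescribed states in $G$, while in a random layered graph they have them independently with probability at least $1/27$. Chernoff's inequality again bounds the number of graphs by $2^{(c-\Omega(\beta^2))n^2}$.
\end{proof}

\paragraph{The cost of a deviation.}
In the rest of this section $o(1)$ denotes a quantity that can be made arbitrarily small by taking $\beta$ small, then $\xi$ small, and then $n$ large. We have
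\[
(1-2\alpha)\log3+\alpha=(1-2\alpha)+2\alpha\log3=2c .
\]
So under (ii), a node in any layer has $2^{(2c+o(1))n}$ permitted ways of being joined to the others.

Fix the layering and the blocks. We say that a set $U$ of $k$ nodes with a specified property has \emph{loss at least $L$} if, over all tame graphs in which it has the property, the edges between $U$ and $V\setminus U$ have at most
\[
2^{(2ck-L+o(1)k)n}
\]
possibilities. Listing $O(\beta n)$ exceptional pairs at each node of $U$ affects only the term $o(1)$. In particular, we may ignore the edges to other non-trivial blocks.

A block is \emph{regular} if it meets at most $30\beta n$ defects and is either a singleton or a doubleton in $X\cup Z$. A regular doubleton has seven possibilities in place of nine at each node of $Y$, so it has loss at least $\rho$. The next lemma shows that every other non-trivial block costs strictly more.

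\begin{lemma}\label{link}
An irregular block $B$ of size $s$ has loss at least $\gamma$ if $s=1$, at least $0.25$ if $s=2$, and at least $2\gamma s-0.351$ if $s\ge3$.
\end{lemma}
\begin{proof}
A node outside $B$ has type $\tin$, $\tout$ or $\tarc$ if it is a parent, a child or a spouse of $B$, respectively. It has at most one type. For a layer $L$, let $E_L$ be the set of types held by at least $\beta n$ singletons of $L$. Below, $x,y,z,w$ denote singletons, with $x\in X$, $y\in Y$, $z\in Z$. Each excluded configuration would exist by (iii), and would contradict (N1), (N2), or the fact that these nodes are singletons.

No $E_L$ contains both $\tin$ and $\tout$. Otherwise there are $w\preceq B\preceq w'$ in $L$ with $w\arc w'$ if $L\ne X$, and with $w'\to y\arc w$ if $L=X$.

\emph{Case 1: $|E_Y|=2$.} Call $u\in B$ \emph{heavy} if at least $\beta n$ singletons of $Y$ are its spouses, and let $h$ be the number of heavy nodes.

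Let $E_Y=\{\tout,\tarc\}$. Then $E_Z\subseteq\{\tout\}$, because of paths $B\to y\to z$. Also $E_X\subseteq\{\tarc\}$, since $x\to B\to y\arc x$ and $B\to x\to y\arc B$ are excluded. A heavy node $u$ has fewer than $\beta n$ singleton spouses in $X$. Otherwise we find $y\arc u\arc x\arc y'$ with $B\to y'$, $x\to y$ and $y,y'$ non-adjacent, against (N2).

Let $E_Y=\{\tin,\tarc\}$. Reversing the arrows in the first two arguments gives $E_X\subseteq\{\tin\}$ and $E_Z\subseteq\{\tarc\}$. A heavy node $u$ is non-adjacent to fewer than $\beta n$ singletons of $Z$, by (N2) applied to $u\arc y\arc y'\arc z$ with $y\to z$ and $y'\to B$.

In both situations, apart from exceptional pairs, there are $2^s+2^h-1$ possibilities at a node of $Y$, $2^s$ at a node of one outer layer, and $2^{s-h}$ at a node of the other. The loss is at least
\[
2\gamma s+\alpha h-(1-2\alpha)\log\big(1+(2^h-1)2^{-s}\big).
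\]
This is at least $2\gamma s-0.035$ if $h\le1$ and $s\ge2$, and at least $2\gamma s-0.3$ if $h\ge2$. These bounds suffice unless $s=h\le2$. In that case $B$ would meet at most $30\beta n$ defects if placed in $X$ or in $Z$, respectively.

\emph{Case 2: $|E_Y|\le1$.} A node of a layer $L$ has at most $2^s$ possibilities if $|E_L|\le1$, and at most $2^{s+1}-1$ otherwise. So the loss is at least $2\gamma s-2\alpha$, which suffices for $s\ge3$. If $|E_X|\le1$ or $|E_Z|\le1$, the loss is at least $2\gamma s-\alpha\log(2-2^{-s})$. This equals $\gamma$ for $s=1$ and exceeds $0.26$ for $s=2$.

It remains that $s\le2$ and $|E_X|=|E_Z|=2$, so that both sets contain $\tarc$. The configuration $B\to w\to z\arc B$ excludes $\tout$ from $E_X$ and $E_Y$. The configuration $B\arc x\to w\to B$ excludes $\tin$ from $E_Y$ and $E_Z$. So $B$ would meet at most $30\beta n$ defects if placed in $Y$.

\emph{The remaining blocks.} In the situations left over from both cases, (i) shows that $B$ meets at most $30\beta n$ defects in its own layer. Since $B$ is irregular, it is a doubleton $\{u,v\}\subseteq Y$. The numbers of possibilities at the nodes of $X,Y,Z$ are then at most $(7,4,7)$, compared with $(9,4,9)$ for two singletons of $Y$.

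If $w$ is a spouse of both $u$ and $v$, then by (N2) every child of $w$ is a spouse of both or of neither. If fewer than $\beta n$ singletons of $Y$ are spouses of both, the numbers are at most $(7,3,7)$. Otherwise, by (iii), all but $\beta n$ singletons of $Z$ have such a parent, and so have five possibilities. Applying the same alternative to $X$ and $Y$ then gives $(6,4,5)$ or $(7,2,5)$. The smallest of the three losses is $\alpha\log(81/30)>0.25$.
\end{proof}

\begin{lemma}\label{pair}
The union of two regular blocks with a defect between them has loss at least $0.005+r\rho$, where $r$ is the number of doubletons among the two.
\end{lemma}
\begin{proof}
Let $uv$ be the defect. We find a layer and a permitted pattern on $uw,vw$ that fewer than $\beta n$ of its singletons $w$ have. This removes one of at most $49$ possibilities at each node of the layer, and $\alpha\log(49/48)>0.005$.

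If the defect is $u\to v$, then $v\in X$, or $u\in Z$, or $u,v\in Y$. By (N1) we may use, respectively, $v\to w\arc u$ with $w\in Y$, or $v\arc w\to u$ with $w\in Y$, or $v\to w\arc u$ with $w\in Z$. If the defect is an arc with $u\in X$ and $v\in Z$, use $u\to w\to v$ with $w\in Y$.

If it is an arc within $X$, consider the patterns $v\to y\arc u$ and $u\to y'\arc v$. If each is held by at least $\beta n$ singletons of $Y$, then (iii) gives such nodes that are non-adjacent, against (N2). If it is a missing edge within $Z$, consider $u\arc y\to v$ and $v\arc y'\to u$. If each is held by at least $\beta n$ singletons of $Y$, then (iii) gives such nodes with $y\arc y'$, again against (N2).
\end{proof}

\begin{prop}\label{exact}
There is a set $\mathcal E$ of at most $2^{-\Omega(n)}S_n$ ancestral graphs such that all but $2^{-\Omega(n)}T_n$ models of LMGs are induced by a standard graph or by a member of $\mathcal E$.
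\end{prop}
\begin{proof}
By Lemma \ref{tame} and \eqref{ratio} it is enough to count tame graphs. Fix the layering $\Pi$. In each tame graph choose a maximal collection of disjoint pairs of regular blocks with a defect between them. The \emph{units} of the graph are the unions of these pairs, the irregular blocks, and the remaining regular doubletons, which we call \emph{plain}.

The units contain all non-trivial blocks, and the units that are not plain meet all defects. So a graph is standard if it has no unit, or if its only unit is plain. Consider any other graph. By Lemmas \ref{link} and \ref{pair}, and since $0.002<\rho<0.236$, a unit with $k$ nodes has loss at least $k/1000$. Its loss is at least $\rho+k/1000$ if it contains a non-trivial block and is not plain. Hence, if all units together have $k$ nodes, their losses add up to at least
\[
L=k/3000\quad\text{in general},\qquad L=\rho+k/3000\quad\text{if there is a non-trivial block.}
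\]

Suppose that $k\le\beta n$, and let $U$ be the union of the units. There are $n^{O(k)}$ choices for the units and their blocks, and at most $2^{2k^2}$ choices for the edges within $U$. Outside $U$ the graph is layered, which leaves at most $s(\Pi)2^{-(2c-o(1))kn}$ choices. Multiplying by the number of possibilities for the edges leaving each unit, we obtain at most
\[
s(\Pi)\,2^{-(L-o(1)k)n}
\]
graphs. Fix $\beta$ and $\xi$ so that the term $o(1)$ is below $1/6000$, and sum over $k\ge1$ and over $\Pi$. This gives $2^{-\Omega(n)}S_n$ graphs without a non-trivial block. These are ancestral and form $\mathcal E$. It gives $2^{-\rho n-\Omega(n)}S_n$ graphs with a non-trivial block, which is $2^{-\Omega(n)}T_n$ by \eqref{ratio}.

If $k>\beta n$, let $U$ instead be the union of some of the units, with between $\beta n$ and $2\beta n$ nodes. The same count applies with loss at least $|U|/1000$, and with an extra factor $2^{f(3\xi)n^2+O(n\log n)}$ for the blocks and defects outside $U$. Since $\xi$ is small in terms of $\beta$, there are $2^{-\Omega(n^2)}S_n$ such graphs.
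\end{proof}

\section{Representational Markov equivalence for loopless mixed graphs}

We write $a_n\doteq b_n$ if $|a_n/b_n-1|\le2^{-\Omega(n)}$. All models are taken on $n$ labelled nodes, under the separation criterion of Section 2.

\begin{theorem}\label{main}
Let $M_n$ be the number of models of LMGs. Let $A_n$ be the number induced by an acyclic graph but by no ancestral graph, and let $F_n$ be the number induced by no acyclic graph. Then
\[
M_n\doteq S_n,\qquad A_n\doteq2T_n,\qquad F_n\doteq\tfrac12T_n .
\]
\end{theorem}
\begin{proof}
By Proposition \ref{ident}(c), the typical layered, $X$-line and $Z$-line graphs induce distinct models. The typical $X$-cycle graphs fall into pairs of distinct twins, and each pair induces a model of its own. By Proposition \ref{ident}(b), the typical line graphs are counted by $A_n$ and the typical $X$-cycle graphs by $F_n$. This gives the three lower bounds.

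By Proposition \ref{exact} and Lemma \ref{zcycle}, all but $2^{-\Omega(n)}T_n$ models come from a layered graph, a member of $\mathcal E$, or a typical $X$-line, $Z$-line or $X$-cycle graph. Layered graphs and the members of $\mathcal E$ are ancestral. This gives the upper bounds.
\end{proof}

\begin{theorem}\label{structure}
\begin{enumerate}
\item[(a)] All but a proportion $2^{-\Omega(n)}$ of the models counted by $F_n$ are induced by typical $X$-cycle graphs. For each of these models there are nodes $u,v$ such that every LMG inducing it contains $u\to v$ and $v\to u$, has $\{u,v\}$ as its only non-trivial block, and has no other arrow pointing to $u$ or $v$.
\item[(b)] All but a proportion $2^{-\Omega(n)}$ of the models counted by $A_n$ are induced by typical $X$-line or $Z$-line graphs, asymptotically half by each kind.
\end{enumerate}
\end{theorem}
\begin{proof}
The proportions follow from the proof of Theorem \ref{main}. The statement about all LMGs inducing the model follows from Proposition \ref{ident}(a) and (b).
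\end{proof}

\begin{coro}
The proportion of models of LMGs that are induced by no MAG is $\Theta(n^22^{-\rho n})$. Among these, the proportion induced by no acyclic graph tends to $1/5$.
\end{coro}
\begin{proof}
Use Theorem \ref{main} and \eqref{ratio}.
\end{proof}

The models of LMGs without lines are the $d$-separation models of directed graphs with cycles and hidden variables; see Forr\'e and Mooij (2017).

\begin{coro}
The number of models of LMGs without lines is $\doteq S_n$. The number of these that are induced by no acyclic graph is $\doteq\frac12T_n$, and so is the number induced by no MAG.
\end{coro}
\begin{proof}
Layered graphs and $X$-cycle graphs have no lines. So it is enough to show that a typical $X$-line or $Z$-line graph $G$ is not Markov equivalent to a graph $G'$ without lines. By Proposition \ref{ident}(a), such a $G'$ would have the two-cycle on $\{u,v\}$ as a block. Take $y\in Y$ that is a spouse of $u$ in $G$ and is separable from $v$. Work in $G'$ with $A=\ant(\{y,u\})$. The only child of $u$ in $A$ is $v$. Since $y$ and $u$ are inseparable, $y\in\hd(D)$ for a district $D$ that contains $u$ or $v$. Either $D=\{v\}$ and $y$ is adjacent to $v$, or $v\in\hd(D)$. In both cases $y$ and $v$ are inseparable, a contradiction.
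\end{proof}

\begin{coro}
The proportion of models of LMGs that are induced by an RCG is $2^{-\gamma n^2+O(n\log n)}$. The same holds for DAGs, undirected graphs and bidirected graphs.
\end{coro}
\begin{proof}
An RCG is determined by its skeleton, its undirected part and an ordered partition of the other nodes. So there are at most $2^{\binom n2+O(n\log n)}$ RCGs, and the other three classes are subclasses. In each class all $2^{\binom n2}$ skeletons occur, and different skeletons give different models by maximality. Now use Theorem \ref{main} and \eqref{ratio}.
\end{proof}

\section{Summary}

\paragraph{Summary of representational Markov equivalence.}
When each model is counted once, almost every model of an LMG is that of a MAG, and almost none is that of an RCG. When no MAG exists, the cause is almost always a single line or a single two-cycle, and in the second case the model identifies the two-cycle. Table 1 collects the counts.

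\begin{table}[h]
\caption{\small Models of LMGs on $n$ nodes, by the graphs that represent them.}
\vspace{3mm}
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Represented by & Asymptotic number & Proportion & Typical graph\\\hline
an RCG & $2^{n^2/2+O(n\log n)}$ & $2^{-\gamma n^2+O(n\log n)}$ & --\\\hline
a MAG & $S_n$ & $1-\Theta(n^22^{-\rho n})$ & layered\\\hline
an acyclic graph, but no MAG & $2T_n$ & $\Theta(n^22^{-\rho n})$ & one line in $X$ or $Z$\\\hline
no acyclic graph & $T_n/2$ & $\Theta(n^22^{-\rho n})$ & one two-cycle in $X$\\\hline
\end{tabular}
\end{table}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Balogh, J., Bollob\'as, B.\ and Simonovits, M.\ (2009). The typical structure of graphs without given excluded subgraphs. \emph{Random Structures Algorithms} {\bf 34}, 305--318.

Claassen, T.\ and Mooij, J.\ M.\ (2023). Establishing Markov equivalence in cyclic directed graphs. arXiv:2309.03092.

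Erd\H os, P., Frankl, P.\ and R\"odl, V.\ (1986). The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. \emph{Graphs Combin.} {\bf 2}, 113--121.

Forr\'e, P.\ and Mooij, J.\ M.\ (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Gillispie, S.\ B.\ and Perlman, M.\ D.\ (2001). Enumerating Markov equivalence classes of acyclic digraph models. \emph{Proc.\ UAI 2001}. arXiv:1301.2272.

Jahn, E., Eberhardt, F.\ and Schulman, L.\ J.\ (2025). Lower bounds on the size of Markov equivalence classes. \emph{Proc.\ UAI 2025}. arXiv:2506.20933.

Kleitman, D.\ J.\ and Rothschild, B.\ L.\ (1975). Asymptotic enumeration of partial orders on a finite set. \emph{Trans.\ Amer.\ Math.\ Soc.} {\bf 205}, 205--220.

Koml\'os, J.\ and Simonovits, M.\ (1996). Szemer\'edi's regularity lemma and its applications in graph theory. In \emph{Combinatorics, Paul Erd\H os is Eighty}, Vol.\ 2, 295--352. Bolyai Society, Budapest.

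Lauritzen, S.\ L., Dawid, A.\ P., Larsen, B.\ N.\ and Leimer, H.-G.\ (1990). Independence properties of directed Markov fields. \emph{Networks} {\bf 20}, 491--505.

Lauritzen, S.\ and Sadeghi, K.\ (2018). Unifying Markov properties for graphical models. \emph{Ann.\ Statist.} {\bf 46}, 2251--2278.

Meek, C.\ and Sadeghi, K.\ (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

Richardson, T.\ (1997). A characterization of Markov equivalence for directed cyclic graphs. \emph{Internat.\ J.\ Approx.\ Reason.} {\bf 17}, 107--162.

Richardson, T.\ and Spirtes, P.\ (2002). Ancestral graph Markov models. \emph{Ann.\ Statist.} {\bf 30}, 962--1030.

Sadeghi, K.\ (2011). Markov equivalences for subclasses of loopless mixed graphs. arXiv:1110.4539.

Sadeghi, K.\ (2013). Stable mixed graphs. \emph{Bernoulli} {\bf 19}, 2330--2358.

Sadeghi, K.\ (2016). Marginalization and conditioning for LWF chain graphs. \emph{Ann.\ Statist.} {\bf 44}, 1792--1816.

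Schmid, D.\ and Sly, A.\ (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

Spirtes, P.\ (1995). Directed cyclic graphical representations of feedback models. \emph{Proc.\ UAI 1995}. arXiv:1302.4982.

\endgroup
\end{document}
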